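# The Regret–Violation Frontier of Parallel Projection-Free Online Convex Optimization with Stochastic Constraints in $\ell_1$ Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the attainable pairs of expected regret $R$ and expected constraint violation $V$ in online convex optimization with a stochastic constraint, when the domain is accessed through parallel linear optimization calls. The domain lies in the unit $\ell_1$ ball of $\mathbb R^d$. The functions are fully observed, Lipschitz on this ball, and possibly non-smooth. Each of the $T$ rounds allows $B$ batches of polynomially many calls. For $n=d/B^3\le T^3$, the attainable region is
$$R\gtrsim \sqrt T+(nT)^{1/4},\qquad V\gtrsim \sqrt T+n^{1/3},\qquad RV\gtrsim\sqrt{nT}.$$
If the losses are also stochastic, the trade-off disappears, and both optimal rates are $\sqrt T+n^{1/3}$, with or without strong duality.

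## 1 Introduction

In *online convex optimization (OCO) with stochastic constraints*, a decision-maker picks $x_t$ from a domain $\mathcal X$ and then sees a convex loss $f_t$ and a convex constraint function $g_t$. The functions $g_t$ are i.i.d. The aim is to keep both the regret and the violation $\sum_t g_t(x_t)$ small. A *projection-free* algorithm does so while accessing $\mathcal X$ only through linear optimization.

Lee, Ho-Nguyen and Lee [1] introduced projection-free algorithms for this problem. Their Primal-Dual Meta-Frank-Wolfe method is analyzed in $\ell_1$ geometry for smooth functions. Its stated guarantees are $O(\sqrt d\,T^{1/2+\beta})$ regret and $O(\sqrt d\,T^{3/4-\beta/2})$ violation. Both become $O(\sqrt{dT})$ for stochastic losses under strong duality. The method makes many oracle calls per round, but no call depends on another call of the same round. They therefore form one parallel batch.

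This raises three questions about methods of this kind. Must the bounds grow polynomially with the dimension? Must regret be traded against violation? Is strong duality needed to remove the trade-off for stochastic losses? We answer them for Lipschitz functions and any number $B$ of batches per round.

**Our Contributions.** Let $n=d/B^3\le T^3$. The following statements hold up to logarithmic factors.

1. We prove that every randomized algorithm with polynomially large batches has $R\gtrsim\sqrt T+(nT)^{1/4}$, $V\gtrsim\sqrt T+n^{1/3}$ and $RV\gtrsim\sqrt{nT}$. The losses are linear and oblivious. The dimension-dependent bounds on $V$ and $RV$ use one fixed, known, non-smooth constraint.
2. We give an algorithm that attains every pair satisfying these inequalities, without Slater's condition. In particular, one batch per round gives $\sqrt T$ regret and violation if and only if $d\lesssim T$.
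3. We find the optimal rates for stochastic losses. We also find the optimal regret at zero violation under a known Slater margin $\rho$, where the term $(nT)^{1/4}$ is multiplied by only $\rho^{-1/2}$.

| Setting | Regret | Violation | Trade-off |
|---|---|---|---|
| Adversarial | $\sqrt T+(nT)^{1/4}$ | $\sqrt T+n^{1/3}$ | $RV\gtrsim\sqrt{nT}$ |
| Stochastic, with or without SD | $\sqrt T+n^{1/3}$ | $\sqrt T+n^{1/3}$ | none |
| Adversarial, margin $\rho$ | $\frac{\sqrt T+n^{1/3}}{\rho}+\frac{(nT)^{1/4}}{\sqrt\rho}$ | $0$ | – |

*Table 1: Optimal rates for Lipschitz functions, up to logarithms. SD stands for strong duality. The last row holds in the range of Theorem 4.*

For example, if $B=1$ and $d=T^2$, the optimal pairs are $(T^{3/4+\beta},T^{3/4-\beta})$ for $0\le\beta\le1/12$.

Two restrictions should be kept in mind. First, our algorithm uses much larger batches than [1] and optimizes over the enclosing $\ell_1$ ball. We count only oracle calls. Second, for adversarial losses and *smooth* constraints we determine the optimal regret for all $n$, but the optimal violation only for $n\le T$. This includes all dimensions in which the Meta-Frank-Wolfe bounds above are sublinear.

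## 2 Related Work

**OCO with Long-Term Constraints.** The problem goes back to Mahdavi, Jin and Yang [2]. With projections, Yu, Neely and Wei [3] obtained $O(\sqrt T)$ regret and violation for stochastic constraints under Slater's condition. Yu, Lee and Lee [4] removed this condition at the cost of a logarithm. Our restart rule plays the role of the exponential potential of Sinha and Vaze [5].

**Projection-Free Online Learning.** Online Frank-Wolfe has $O(T^{3/4})$ regret [6]. Meta-Frank-Wolfe [7] and sampled follow-the-perturbed-leader [8] use one batch per round. For adversarial constraints in Euclidean geometry, Garber and Kretzu [9] obtained $\tilde O(T^{3/4})$ regret and $O(T^{7/8})$ violation. The latter was improved to $\tilde O(T^{3/4})$ in [10, 11].

The closest lower bounds are due to Sinha [12], Aggarwal [13] and Weibel et al. [14], who show that $T^{3/4}$ is the optimal dimension-free regret with one call per round. These results are Euclidean, involve no long-term constraint, and count individual calls. Our instance uses a walk with a private coordinate at each point, as in [14], and phases that each demand many new oracle answers, as in [13].

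**Parallel Convex Optimization.** Nemirovski [15] proved an offline depth lower bound of order $d^{1/3}$, up to logarithms, and the term $n^{1/3}$ is its counterpart here. Bubeck et al. [16] hid directions behind a *wall* function, an idea that we adapt to sets. Our inner solver is a version of ball acceleration [16, 17], used in $\ell_\infty$ geometry in [18]. It uses the reweighted Gaussian samples of [19] and level projections in the manner of [20]. We also use Gaussian smoothing of the support function [21], variable splitting [22], and the stability of minibatch proximal steps [23].

## 3 Online Convex Optimization with Stochastic Constraints and Parallel Oracle Calls

Let $\mathbb B$ be the unit $\ell_1$ ball of $\mathbb R^d$. The compact convex set $\mathcal X\subseteq\mathbb B$ is accessible only through a fixed oracle $\mathcal O(y)\in\arg\max_{x\in\mathcal X}y^\top x$. Let $g_t=g(\cdot,\omega_t)$, where the $\omega_t$ are i.i.d., and let $\bar g=\mathbb E[g_t]$. The loss $f_t$ may depend on the history up to time $t$, but not on later randomness.

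**Assumption 1.** The functions $f_t,g_t$ are convex and $1$-Lipschitz in $\|\cdot\|_1$ on $\mathbb B$, and $|g_t|\le1$ there. Both are revealed in full after $x_t$ is chosen. Some $u\in\mathcal X$ has $\bar g(u)\le0$.

**Definition 1.** A *$(B,m)$-algorithm* is a randomized algorithm that makes $B$ successive batches of at most $m$ oracle calls before each decision, and plays $x_t\in\mathcal X$. All queries of a batch are chosen before any of them is answered.

Primal-Dual Meta-Frank-Wolfe is a $(1,\lfloor T^{1/2+\beta}\rfloor)$-algorithm. We say that an algorithm *guarantees* $(R,V)$ if, on every instance and for every fixed $u\in\mathcal X$ with $\bar g(u)\le0$,
$$\mathbb E\Big[\sum_{t=1}^T \big(f_t(x_t)-f_t(u)\big)\Big]\le R,\qquad \mathbb E\Big[\sum_{t=1}^T g_t(x_t)\Big]\le V.$$
For oblivious losses, this is the benchmark of [1]. Throughout, $n=d/B^3$, and $\tilde O,\tilde\Omega$ hide absolute constants and powers of $\log(2dTBm)$.

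## 4 Lower Bounds for Parallel Projection-Free Learning

For a sufficiently large absolute constant $C_0$, let
$$\nu=\min\Big\{\frac{n}{C_0\log(2dTBm)},\ T^3\Big\}.$$
The hard instance has $N$ phases of $K$ rounds and a scale $\epsilon$, where
$$K\ge2,\qquad NK\le T,\qquad (NK)^{-1/2}\le\epsilon\le1,\qquad \epsilon^2N^2K^3\le\nu.\tag{1}$$
With another large absolute constant $C$, chosen before $C_0$, set
$$M=BK,\quad S=(N+1)M,\quad \delta=\frac1{\sqrt N},\quad \alpha=\frac1{100\,\epsilon NM},\quad k=\Big\lceil \frac{C\log(2dTBm)}{\alpha^2}\Big\rceil .$$

We first work in $E=(\mathbb R^k)^{M+1}$, which we later embed in $\ell_1$. A vector $x\in E$ has *cells* $x^0,\dots,x^M$ and norm $\|x\|_E=\sum_i\|x^i\|_2$. Independently in each cell $i$, draw a uniformly random orthonormal family $e_{1,i},\dots,e_{N+1,i}$. For a level $s=(j-1)M+i$ with $j\in[N+1]$ and $i\in[M]$, define
$$v_s=\delta(e_{1,0}+\dots+e_{j,0})+\epsilon\, e_{j,i},\qquad r_s=\alpha\big(2\epsilon(S-s)+\delta(N+1-j)\big).$$
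Let $\mathcal E_s$ list the vectors $e_{j,i}$ that appear in $v_1,\dots,v_s$, with $\mathcal E_0$ empty. The walls and the domain are
$$W_s=\Big\{w:\ \sum_{i=0}^M\max\Big\{\|w^i\|_2,\ \max_{e\in\mathcal E_s}\frac{|e^\top w^i|}{\alpha}\Big\}\le1\Big\},\qquad \mathcal X=\operatorname{conv}\bigcup_{s=1}^S(v_s+r_sW_S).$$
The constraint function does not depend on the random vectors:
$$g(x)=\sum_{i=1}^M\big[\|x^i\|_2-\epsilon/M\big]_+ .$$

The wall is wide in most directions and shrinks with $s$, so each batch uncovers only one level. It is thin along the vectors $e_{j,i}$, so it is of little use as a decision. Phase $j$ rewards the direction $e_{j,0}$. To collect this reward while satisfying $g$, an algorithm has to average on the order of $M$ new points, and finding them takes most of the phase.

**Lemma 4.1.** *Suppose (1) holds. In each case below there is a distribution over instances satisfying Assumption 1, with oblivious linear losses, on which the average regret $\bar R$ and violation $\bar V$ of any $(B,m)$-algorithm obey the stated bound. Here $c>0$ is an absolute constant.*

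1. *With a fixed constraint, $\sqrt N\,\bar R+\bar V/\epsilon\ge cNK$.*
2. *If $\epsilon=N^{-1/2}$, then with the zero constraint, $\bar R\ge c\sqrt N K$.*
3. *If $N=\epsilon=1$, then with zero losses and a fixed constraint, $\bar V\ge cK$.*

*In case 3, exchanging the loss and the constraint gives $\bar R\ge cK$.*

**Theorem 1.** *If a $(B,m)$-algorithm guarantees $(R,V)$ under Assumption 1, then*
$$R=\Omega\big(\sqrt T+(\nu T)^{1/4}\big),\qquad V=\Omega\big(\sqrt T+\nu^{1/3}\big),\qquad RV=\Omega\big(\sqrt{\nu T}\big).$$
*The first bound holds even for linear losses and the zero constraint.*

In particular, with polynomially large batches, regret and violation are both linear in $T$ once $d$ exceeds $(BT)^3$ by a logarithmic factor.

## 5 Parallel Primal-Dual Proximal Method

We divide time into $Q=\lfloor T/K\rfloor$ blocks $I_1,\dots,I_Q$ of $K$ rounds. Let
$$G_q=\sum_{t\in I_q}g_t,\qquad F_q=\sum_{t\in I_{q-1}}f_t,\qquad F_1=0.$$
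The shift makes the samples in $G_q$ independent of $F_q$. The method uses the functions
$$\phi(y)=\mathbb E\max_{x\in\mathcal X}(y+Z)^\top x,\qquad \psi(w)=\frac{e^2\|w\|_p^2}{2(p-1)},\qquad \Phi(\sigma)=\log(1+e^\sigma),$$
where $Z$ is standard Gaussian and $p=1+1/\log(3d)$. The function $\psi$ is $1$-strongly convex in $\|\cdot\|_1$ and at most $4\log(3d)$ on $\mathbb B$. We write $D_\psi$ for its Bregman divergence.

Each block performs one proximal step in $\mathbb B$, which the following lemma ties to $\mathcal X$. For $\kappa\in(0,1]$, let
$$\mathcal C=\{b:\|b\|_\infty\le\kappa\},\qquad \pi_y(w)=\max_{b\in\mathcal C}\{-b^\top w-\phi(y-b)\}.$$

**Lemma 5.1.** *Let $y\in\mathbb R^d$ and $\tau\in(0,1/2)$. Let $H$ be a known continuous function on $\mathbb B$ that is $1$-strongly convex in $\|\cdot\|_1$, and let $w^*=\arg\min_{\mathbb B}(H+\pi_y)$. Using $O((1+\kappa^2d)^{1/3}\log(d/\tau))$ batches of $\operatorname{poly}(d/\tau)$ calls, one can find $b\in\mathcal C$, $w=\arg\min_{z\in\mathbb B}\{H(z)-b^\top z\}$ and $\hat x\in\mathcal X$ such that, with probability at least $1-\tau$,*
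$$\|w-w^*\|_1\le\tau,\qquad \phi(y-b)-\phi(y)+b^\top w+\kappa\|\hat x-w\|_1\le\tau.\tag{2}$$

For a large absolute constant $C_1$ and an integer $K\ge\Gamma$, we set
$$\Gamma=C_1\log(3dT),\qquad U=\max\big\{K,\sqrt T,\sqrt{\Gamma^3n/K}\big\},\qquad\kappa=\frac KU,\qquad\tau=\frac1{4T^2}.\tag{3}$$

> **Algorithm 1: Parallel Primal-Dual Proximal Method**
>
> **Initialize:** $\eta=1/U$ and $(y,w,\sigma,\mu)=(0,0,0,0)$.
>
> **For** $q=1,\dots,Q$:
> 1. After block $q$, form $H_q(z)=\eta F_q(z)+\Phi(\sigma+G_q(z)/U)+D_\psi(z,w)$.
> 2. During block $q+1$, apply Lemma 5.1 to $(y,H_q)$ and obtain $(b,w_q,\hat x_q)$.
> 3. Add $G_q(w_q)/U$ to $\sigma$, and add $\kappa\|\hat x_q-w_q\|_1+\frac12\|w_q-w\|_1^2$ to $\mu$. Then set $y\leftarrow y-b$ and $w\leftarrow w_q$.
> 4. If $\Phi(\sigma)+\mu\ge3\Gamma$, halve $\eta$ and reset $(y,w,\sigma,\mu)$ to zero.
> 5. Schedule $\hat x_q$ to be played throughout block $q+2$.

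In the first two blocks and in any leftover rounds, the algorithm plays an oracle answer obtained in round 1. Steps $Q-1$ and $Q$ are needed only in the analysis.

**Theorem 2.** *Under Assumption 1, Algorithm 1 with parameters (3) is a $(B,\operatorname{poly}(d,T))$-algorithm. It guarantees regret $\tilde O(U+\sqrt{TK})$ and violation $\tilde O(U)$. Consequently, if $n\le T^3$ and*
$$R\ge\sqrt T+(nT)^{1/4},\qquad V\ge\sqrt T+n^{1/3},\qquad RV\ge\sqrt{nT},\tag{4}$$
*then some choice of $K$ guarantees $(\tilde O(R),\tilde O(V))$.*

## 6 Stochastic Loss Functions, Strong Duality and Slater's Condition

Suppose now that $f_t=f(\cdot,\omega_t)$. In this setting, [1] obtains equal rates for regret and violation by assuming that the offline Lagrangian has a saddle point. Up to logarithms, that assumption does not affect the optimal rates in our model.

**Theorem 3.** *Let Assumption 1 hold, let the losses be stochastic, and let $n\le T^3$. Algorithm 1 with $F_q=\sum_{t\in I_q}f_t$ and $K=\lceil\Gamma\max\{1,n^{1/3}\}\rceil$ has regret and violation $\tilde O(\sqrt T+n^{1/3})$. Conversely, every $(B,m)$-algorithm has worst-case regret and worst-case violation $\tilde\Omega(\sqrt T+n^{1/3})$, even over instances satisfying strong duality with multiplier $0$.*

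We return to adversarial losses. An instance has *margin* $\rho$ if $\min_{\mathcal X}\bar g\le-\rho$. Let
$$R_\rho=\frac{\sqrt T+n^{1/3}}{\rho}+\frac{(nT)^{1/4}}{\sqrt\rho}.$$

**Theorem 4.** *Let $d\ge2$, let $\rho\in(0,1/4]$ be known, and suppose that $R_\rho\le T/\Gamma^{a}$ for a sufficiently large absolute constant $a$. On instances with margin $\rho$ satisfying Assumption 1, some $(B,\operatorname{poly}(d,T))$-algorithm guarantees $(\tilde O(R_\rho),0)$. Any $(B,m)$-algorithm guaranteeing $(R,0)$ on these instances has $R=\tilde\Omega(R_\rho)$.*

## Appendix A. Analysis of the Hard Instance (Section 4)

### A.1 Proof of Lemma 4.1

By (1), $\epsilon NM\ge\max\{1/\epsilon,\sqrt N\}$. Hence
$$\alpha\le\min\{\epsilon,\delta\}/100,\qquad 0\le r_s\le0.05,\qquad k\ge2(N+1).$$
Every $x\in\mathcal X$ is of the form $v+w$ with $v\in\operatorname{conv}\{v_s\}$ and $w\in0.05\,W_S\subseteq W_S$. In particular, $\|x\|_E\le\sqrt2+1+0.05<3$.

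Let $w_s(y)$ be the maximizer of $y^\top w$ over $W_s$ with least Euclidean norm. We define
$$\mathcal O(y)=v_{s'}+r_{s'}w_S(y),$$
where $s'\in[S]$ is the smallest index maximizing the inner product of this point with $y$. This is a valid oracle for $\mathcal X$. Define $\mathcal O_s$ in the same way, but with $w_{s-1}(y)$ in place of $w_S(y)$ and with $s'\le s$. Then $\mathcal O_s$ depends only on $\mathcal E_s$.

Let $P_s$ be the orthogonal projection onto $\mathcal E_s^\perp$. Call a vector $z$ *$s$-blind* if
$$|e_{j,i}^\top z|\le\alpha\|P_sz^i\|_2\qquad\text{for all }e_{j,i}\notin\mathcal E_s.$$

**Lemma A.1.** *If $y$ and $w_{s-1}(y)$ are $(s-1)$-blind, then $\mathcal O(y)=\mathcal O_s(y)$.*

*Proof.* Let $w=w_{s-1}(y)$. By blindness, the vectors outside $\mathcal E_{s-1}$ do not increase any maximum in the definition of the wall. So $w\in W_S\subseteq W_{s-1}$, and therefore $w=w_S(y)$.

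Let $\beta=\max_i\|P_{s-1}y^i\|_2$. Each nonzero $P_{s-1}y^i$ lies in $W_{s-1}$ after normalization, so $y^\top w\ge\beta$. Take $s'>s$, and let $j'\ge j$ be the corresponding phases. The difference $v_{s'}-v_s$ involves only vectors outside $\mathcal E_{s-1}$. Of these, $j'-j$ have coefficient $\delta$ and two have coefficient $\pm\epsilon$. Thus
$$y^\top(v_{s'}-v_s)\le\alpha\beta\big(\delta(j'-j)+2\epsilon\big)\le(r_s-r_{s'})\,y^\top w .$$
The smallest maximizing index is therefore at most $s$. ∎

For a round $t\le NK$, let $j=\lceil t/K\rceil$, write $Bt=(j-1)M+i_t$, and put $a_t=\sum_{i=1}^{i_t}e_{j,i}$.

**Lemma A.2.** *Suppose that $f_t$ is a function of $\mathcal E_{Bt}$ for $t\le NK$, and that the constraint is $g$ or $0$. With probability at least $1-(100T)^{-2}$,*
$$\frac{e_{j,0}^\top x_t}{\delta}\le\frac{a_t^\top x_t}{\epsilon}+0.1\qquad\text{for all }t\le NK.\tag{5}$$

*Proof.* Fix the algorithm's random seed. Consider the simulated run in which the $s$-th batch overall is answered by $\mathcal O_s$. In that run, each query $y$ of batch $s$ and its vector $w_{s-1}(y)$ are functions of $\mathcal E_{s-1}$. Likewise, $x_t$ is a function of $\mathcal E_{Bt}$.

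Given $\mathcal E_s$, each remaining $e_{j,i}$ is uniform on the unit sphere of the part of cell $i$ orthogonal to $\mathcal E_s$. This subspace has dimension at least $k/2$. By the spherical cap bound, a function of $\mathcal E_s$ violates a given blindness inequality with probability at most $2e^{-\alpha^2k/4}$. There are at most $3mBT$ vectors to check, against at most $d$ vectors $e_{j,i}$. For large $C$, all of them are blind with the stated probability. On this event, Lemma A.1 and induction show that the true run equals the simulated one.

Now let $a=\sum_{i=1}^Me_{j,i}$ and write $x_t=v+w$ as above. For every $s$, both $(e_{j,0}-e_{j+1,0})^\top v_s/\delta$ and $a^\top v_s/\epsilon$ equal the indicator that $s$ belongs to phase $j$. So the two expressions agree at $v$. The wall gives $|(e_{j,0}-e_{j+1,0})^\top w|\le2\alpha$ and $|a^\top w|\le\alpha$. Blindness gives $|e_{j+1,0}^\top x_t|\le3\alpha$ and $|(a-a_t)^\top x_t|\le3\alpha$. The total error in (5) is at most $5\alpha/\delta+4\alpha/\epsilon\le0.1$. ∎

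**Proof of Lemma 4.1.** The comparator is $u=\frac1M\sum_{i=1}^Mv_{NM+i}$. It satisfies $g(u)=0$, $e_{j,0}^\top u=\delta$ and $a_t^\top u=0$. We also have
$$g(x)\ge a_t^\top x-\epsilon\, i_t/M,$$
and $i_t/M$ averages $(K+1)/(2K)\le3/4$ over a phase. The linear losses below are set to zero after round $NK$. Suppose (5) holds.

1. Take $f_t(x)=-e_{j,0}^\top x$. Then
$$\frac{f_t(x_t)-f_t(u)}\delta+\frac{g(x_t)}\epsilon\ge0.9-\frac{i_t}M,$$
and the right side averages at least $0.15$.
2. Here $\epsilon=\delta$. Take $f_t(x)=(a_t-e_{j,0})^\top x$. Then $(f_t(x_t)-f_t(u))/\delta\ge0.9$.
3. Here $e_{1,0}^\top x\ge0.99$ on $\mathcal X$. So $g(x_t)\ge0.89-i_t/M$, which averages at least $0.14$. This holds whether $g$ is the constraint or the loss.

Later rounds contribute a nonnegative amount, since $g\ge0$. When (5) fails, each left side is still at least $-6/\delta\ge-6\sqrt T$. In each case, the expected sum is therefore at least $0.1NK$. All the functions used are $1$-Lipschitz in $\|\cdot\|_E$.

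It remains to pass to $\ell_1$. Kashin's theorem [24] states that $\ell_2^k$ embeds linearly in $\ell_1^{2k}$ with distortion bounded by an absolute constant. By (1) and the choice of $C_0$, we have $2k(M+1)\le d-1$. Applying the theorem in each cell gives a deterministic linear map $J:E\to\mathbb R^{d-1}\subset\mathbb R^d$ and an absolute constant $c'>0$ with
$$c'\|x\|_E\le\|Jx\|_1\le\|x\|_E/3.$$
Use the domain $J\mathcal X\subseteq\mathbb B$ and the oracle $y\mapsto J\mathcal O(J^\top y)$. By Hahn–Banach, each linear function $c'f_t\circ J^{-1}$ has an extension whose gradient has $\ell_\infty$ norm at most $1$. We choose the one of least Euclidean norm, which depends only on $f_t$. We replace $g$ by
$$\tilde g(z)=\min_x\{c'g(x)+\|z-Jx\|_1\}.$$
This function is convex and $1$-Lipschitz, with $0\le\tilde g(z)\le\|z\|_1$ and $\tilde g(Jx)=c'g(x)$. An algorithm for the embedded instance induces one in $E$, and their regrets and violations differ by the factor $c'$. ∎

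### A.2 Proof of Theorem 1

The next lemma is the standard two-point argument.

**Lemma A.3.** *There is a distribution over one-dimensional instances with zero losses and i.i.d. affine constraints on which $\bar V\ge\sqrt T/16$. Exchanging losses and constraints gives $\bar R\ge\sqrt T/16$.*

*Proof.* Let $\mathcal X=[-1,1]$ and $\gamma=1/(4\sqrt T)$, and draw $u\in\{\pm1\}$ uniformly. Let $\omega_t\in\{\pm1\}$ have mean $\gamma u$, and use the functions $(\gamma-\omega_tx)/2$. Their mean is $\gamma(1-ux)/2$, which vanishes at $u$. The two laws of the sample sequence have relative entropy at most $8\gamma^2T/3=1/6$. Pinsker's inequality gives $\mathbb E[ux_t]\le1/2$, so each round contributes at least $\gamma/4$. ∎

**Proof of Theorem 1.** Lemma A.3 gives $R,V\ge\sqrt T/16$. This already proves the bound on $V$ if $\nu<8$, and the bound on $R$ if $\nu<4T$. Otherwise, apply Lemma 4.1(3) with $K=\lfloor\nu^{1/3}\rfloor$ for $V$. For $R$, apply Lemma 4.1(2) with $K=\lfloor\sqrt{\nu/T}\rfloor$ and $N=\lfloor T/K\rfloor$.

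For the product, let $K^*=(R/V)\sqrt{\nu/T}$, so that
$$\theta:=\Big(\frac{RV}{\sqrt{\nu T}}\Big)^{1/2}=\frac R{\sqrt{TK^*}}=V\sqrt{\frac{K^*}\nu}.$$
If $K^*\le2\max\{1,\sqrt{\nu/T}\}$, the bound on $R$ gives $\theta=\Omega(1)$. If $K^*\ge\min\{\nu^{1/3},\nu/(2T)\}$, the bound on $V$ does.

In the remaining case, take $K=\lfloor K^*\rfloor$, $N=\lfloor T/K\rfloor$ and $\epsilon=\sqrt{\nu/K}/T$. Then $2\le K\le T$ and $T/2\le NK\le T$. Also $\nu/T^2\le\sqrt{\nu/T}\le K\le\nu/(2T)$, so $2/T\le\epsilon^2\le1$. Hence (1) holds, and Lemma 4.1(1) yields
$$\frac c2\le\frac R{\sqrt{TK}}+V\sqrt{\frac K\nu}\le3\theta .\qquad∎$$

## Appendix B. Performance Analysis of Algorithm 1

We have $\nabla\phi(y)=\mathbb E\,\mathcal O(y+Z)\in\mathcal X$. The laws of $y+Z$ and $y'+Z$ are within total variation distance $\|y-y'\|_2/2$, so $\nabla\phi$ is $1$-Lipschitz in $\|\cdot\|_2$. Moreover, $\phi(0)\le\mathbb E\|Z\|_\infty\le\sqrt{2\log(2d)}$, and $\phi(y)\ge y^\top u$ for $u\in\mathcal X$.

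### B.1 Proof of Lemma 5.1

Let $w(b)=\arg\min_{z\in\mathbb B}\{H(z)-b^\top z\}$ and
$$\Psi(b)=\phi(y-b)+b^\top w(b)-H(w(b)).$$
By strong convexity of $H$, the function $\Psi$ is convex and $2$-smooth in $\|\cdot\|_2$, with $\nabla\Psi(b)=w(b)-\nabla\phi(y-b)$. Let $b^*$ minimize $\Psi$ over $\mathcal C$, and call $\Psi(b)-\Psi(b^*)$ the *gap* of $b$. The optimality condition for $b^*$ says that $(w(b^*),b^*)$ is a saddle point of $H(w)-b^\top w-\phi(y-b)$. Hence $w(b^*)=w^*$.

**Lemma B.1.** *Let $\chi\in(0,1/2)$, and fix a segment in $\mathcal C$. With probability $1-\chi$, one batch of $\operatorname{poly}(d/\chi)$ calls determines $\nabla\Psi$ to Euclidean error $\chi$ at all points within Euclidean distance $1$ of the segment.*

*Proof.* The region is covered by $O(\sqrt d)$ balls of radius $2$, and $w(\cdot)$ is known. So it suffices to estimate $\nabla\phi(z+v)$ for a fixed $z$ and all $\|v\|_2\le2$. We have
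$$\nabla\phi(z+v)=\mathbb E[\mathcal O(z+Z)L_v],\qquad L_v=e^{v^\top Z-\|v\|_2^2/2},\qquad\mathbb EL_v^2\le e^4.$$
Truncating $L_v$ at $3e^4/\chi$ changes the mean by at most $\chi/3$. Take a $\chi/3$-net of the ball with at most $(13/\chi)^d$ points. Apply Hoeffding's inequality to each coordinate, with a union bound over all balls and net points. Then $\operatorname{poly}(d/\chi)$ samples of $\mathcal O(z+Z)$ per ball estimate all truncated means to within $\chi/3$. At any other point, use the estimate at the nearest net point. ∎

**Lemma B.2.** *Let $I=\lceil12(1+\kappa^2d)^{1/3}\rceil$. Given $b_0\in\mathcal C$ with gap at most $4\Delta$, a point of $\mathcal C$ with gap at most $2\Delta$ can be found from $I$ successful applications of Lemma B.1 with $\chi\le\Delta/(8I\sqrt d)$.*

*Proof.* Put $\chi'=\Delta/(4I)$. The inner product of an estimated gradient with a difference of two points of $\mathcal C$ has error at most $\chi'$. Starting from $z_0=b_0$, do the following for $i=1,\dots,I$.

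- Estimate $\nabla\Psi$ on the set $\mathcal T_i$ of points of $\mathcal C$ within distance $1$ of the segment $[b_{i-1},z_{i-1}]$.
- Choose $b_i\in\mathcal T_i$ whose estimated gradient $p_i$ satisfies $p_i^\top(b-b_i)\ge-\chi'$ for all $b\in\mathcal T_i$. Such a point exists, since a minimizer of $\Psi$ on $\mathcal T_i$ qualifies.
- Let $z_i$ be the Euclidean projection of $z_{i-1}$ onto $A_i=\{b\in\mathcal C:p_i^\top(b-b_i)\le-\Delta/2\}$. If $A_i$ is empty, let $z_i=z_{i-1}$.

Since $b_{i-1}\in\mathcal T_i$, convexity gives $\Psi(b_i)\le\Psi(b_{i-1})+2\chi'$. So if some $b_i$ has gap at most $\Delta$, then $b_I$ has gap at most $2\Delta$.

Suppose instead that all gaps exceed $\Delta$. Then $b^*\in A_i$ for all $i$. The step lengths $l_i=\|z_i-z_{i-1}\|_2$ therefore satisfy $\sum_il_i^2\le\|z_0-b^*\|_2^2\le4\kappa^2d$.

Let $\theta_i=(1+l_i^2)^{-1/2}$. Since $\theta_il_i\le1$, the point $(1-\theta_i)b_{i-1}+\theta_iz_i$ lies in $\mathcal T_i$. Thus
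$$(1-\theta_i)\,p_i^\top(b_{i-1}-b_i)\ge\theta_i\Delta/2-\chi'.$$
Together with $p_i^\top(b_{i-1}-b_i)\ge-\chi'$ and convexity, this gives $\Psi(b_{i-1})-\Psi(b_i)\ge\theta_i\Delta/2-3\chi'$. The total decrease is at most $3\Delta$, so $\sum_i\theta_i\le7.5$. But Jensen's inequality gives
$$\sum_i\theta_i\ge I\,(1+4\kappa^2d/I)^{-1/2}\ge8,$$
a contradiction. ∎

**Proof of Lemma 5.1.** Since $\|\nabla\Psi\|_1\le2$, the point $0$ has gap at most $2$. Let $\zeta=(\tau/(10d))^2$. After $O(\log(d/\tau))$ applications of Lemma B.2, we obtain $b$ with gap at most $\zeta$. A choice $\chi=\operatorname{poly}(\tau/d)$ keeps the total failure probability below $\tau/2$. If a failed estimate leaves no valid $b_i$, we keep $b_{i-1}$.

Let $w=w(b)$. Optimality of $b^*$, convexity of $\phi$ and strong convexity of $H$ give, in turn,
$$\zeta\ge\Psi(b)-\Psi(b^*)-\nabla\Psi(b^*)^\top(b-b^*)\ge\big[H(w^*)-b^\top w^*\big]-\big[H(w)-b^\top w\big]\ge\tfrac12\|w-w^*\|_1^2 .$$
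This proves the first part of (2).

For the second part, let $\bar x=\nabla\phi(y-b)$. Convexity of $\phi$ gives
$$\phi(y-b)-\phi(y)+b^\top w+\kappa\|\bar x-w\|_1\le b^\top(w-\bar x)+\kappa\|\bar x-w\|_1=\max_{b'\in\mathcal C}\nabla\Psi(b)^\top(b-b')=:\Theta .$$
Move from $b$ a fraction $\sqrt\zeta$ of the way toward the maximizer. Smoothness yields $\zeta\ge\sqrt\zeta\,\Theta-4d\zeta$, so $\Theta\le\tau/2$. Finally, let $\hat x\in\mathcal X$ be the average of one more batch of samples $\mathcal O(y-b+Z)$. With $\operatorname{poly}(d/\tau)$ samples, $\|\hat x-\bar x\|_1\le\tau/2$ with probability $1-\tau/2$. ∎

### B.2 Proof of Theorem 2

Fix $u\in\mathcal X$ with $\bar g(u)\le0$. Let $\mathcal F_q$ be generated by the functions of the blocks before $q$ and the algorithm's randomness in the steps before $q$. The state entering step $q$ is $\mathcal F_q$-measurable, and the samples of block $q$ are independent of $\mathcal F_q$. The next two lemmas also apply to the variant in Theorem 3.

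**Lemma B.3.** *The expectations of*
$$\sum_q\big(F_q(w_q)-F_q(u)\big),\qquad\sum_qG_q(w_q),\qquad K\sum_q\|\hat x_q-w_q\|_1$$
*are at most $\tilde O(U)$. Moreover, $\mathbb E\sum_{q\ge2}\|w_q-w_{q-1}\|_1^2=\tilde O(1)$.*

*Proof.* Consider the potential $P=D_\psi(u,w)+\phi(y)-y^\top u\ge0$. Mark values after line 3 of step $q$ with a plus sign, and let $h=H_q-D_\psi(\cdot,w)$. The function $h$ is convex, so optimality of $w_q$ gives
$$h(w_q)-b^\top w_q+D_\psi(w_q,w)+D_\psi(u,w_q)\le h(u)-b^\top u+D_\psi(u,w).$$
Adding the second inequality of (2), we obtain
$$h(w_q)-h(u)+\mu^+-\mu\le P-P^++\tau .$$
Let $\xi_q=(G_q(u)-K\bar g(u))/U$. Since $0\le\Phi'\le1$ and $\Phi''\le1/4$, it follows that
$$\eta\big(F_q(w_q)-F_q(u)\big)+\Phi(\sigma^+)-\Phi(\sigma)+\mu^+-\mu\le P-P^++\tau+\Phi'(\sigma)\xi_q+\xi_q^2/8.\tag{6}$$

Given $\mathcal F_q$, the variable $\xi_q$ is centered and sub-Gaussian with variance proxy $K/U^2\le1/Q$. By the Azuma–Hoeffding inequality and a union bound, the following hold together with probability at least $1-1/T$:

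- every step satisfies (2);
- the sum of $\Phi'(\sigma)\xi_q$ over every interval of steps is $O(\sqrt{\log 3T})$;
- $\xi_q^2=O(\log(3T)/Q)$ for every $q$.

All four sums in the lemma are always $O(T)$, so it suffices to work on this event.

Call the steps between consecutive resets an *epoch*. Number the epochs $0,\dots,L$, where only the last is not ended by a reset. Let $R_j$ be the sum of $F_q(w_q)-F_q(u)$ over epoch $j$. An epoch starts with $P=\psi(u)+\phi(0)=O(\log 3d)$. For large $C_1$, summing (6) gives
$$\frac{R_j}{2^jU}+\Phi(\sigma)+\mu\le\Gamma,$$
where $\sigma,\mu$ are the last values in the epoch. Thus $R_j\le-2^{j+1}\Gamma U$ for $j<L$, and $R_L\le2^L\Gamma U$. These bounds add up to at most $\Gamma U$. Since $R_j\ge-2T$, we also get $L\le1+\log_2T$.

One step increases $\Phi(\sigma)+\mu$ by at most $5$. As $\Phi(\sigma)\ge\max\{\sigma,0\}$, each epoch ends with $\sigma,\mu\le3\Gamma+5$. Summing over epochs proves the other three bounds, where each reset adds at most $4$ to the last sum. ∎

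**Lemma B.4.** *We have $\mathbb E\sum_q\big(K\bar g(w_q)-G_q(w_q)\big)\le O(U)$. In the setting of Theorem 3, the same holds for $\bar f=\mathbb E[f_t]$ and $F_q$.*

*Proof.* Condition on $\mathcal F_q$. Then $w_q^*=\arg\min_{\mathbb B}(H_q+\pi_y)$ is a function of the $K$ samples of block $q$. Replace one sample $\omega_t$ by an independent copy, and let $w'$ be the new minimizer.

The argument of $\Phi$ is $1$-Lipschitz because $K\le U$. The replacement changes it by a function that is bounded by $2/U$ and is $2/U$-Lipschitz. Since $\Phi'\le1$ and $\Phi''\le1/4$, the $\Phi$ term changes by a $3/U$-Lipschitz function. The term $\eta F_q$ is unchanged in Algorithm 1, and it changes by a $2/U$-Lipschitz function in the variant. Strong convexity now gives $\|w'-w_q^*\|_1\le5/U$.

The point $w'$ has the law of $w_q^*$ and is independent of $\omega_t$. Therefore
$$\mathbb E[\bar g(w_q^*)-g_t(w_q^*)]=\mathbb E[g_t(w')-g_t(w_q^*)]\le5/U .$$
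Lemma 5.1 gives $\mathbb E\|w_q-w_q^*\|_1\le3\tau$. Summing over all rounds yields at most $5T/U+6\tau T=O(U)$. The argument for the losses is identical, after normalizing $f_t(0)=0$. ∎

**Proof of Theorem 2.** By (3), $\kappa^2d\le(KB/\Gamma)^3$. For large $C_1$, one step uses at most $\frac\Gamma2(1+KB/\Gamma)\le KB$ batches, so it fits in one block. The rounds and steps at the two ends of the horizon contribute $O(K)=O(U)$ to each sum below.

The point $\hat x_q$ is independent of the samples of block $q+2$. The expected violation of that block is therefore
$$K\,\mathbb E\bar g(\hat x_q)\le K\,\mathbb E\bar g(w_q)+K\,\mathbb E\|\hat x_q-w_q\|_1.\tag{7}$$
By Lemmas B.3 and B.4, these terms sum to at most $\tilde O(U)$.

The loss of block $q+2$ is
$$F_{q+3}(\hat x_q)\le F_{q+3}(w_{q+3})+K\|\hat x_q-w_q\|_1+K\|w_q-w_{q+3}\|_1 .$$
By Lemma B.3 and the Cauchy–Schwarz inequality, the regret is $\tilde O(U+K\sqrt Q)=\tilde O(U+\sqrt{TK})$.

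Finally, given (4), take $K=\lceil\Gamma K_0\rceil$ with $K_0=\max\{1,n/R^2,n/V^2\}$. Then $\sqrt{n/K_0}\le\min\{R,V\}$ and $\sqrt{TK_0}\le R$. Since $n\le T^3$, we also have $K_0\le\max\{1,n^{1/3}\}\le\min\{R,V\}$. Hence $U=\tilde O(\min\{R,V\})$, and the claim follows. ∎

## Appendix C. Analysis for Section 6

**Proof of Theorem 3.** The choice of $K$ gives $U=\tilde O(\sqrt T+n^{1/3})$. The violation is bounded through (7) as before. For stochastic losses, (7) also holds with $\bar f$ in place of $\bar g$, and $\mathbb EF_q(u)=K\bar f(u)$. Lemmas B.3 and B.4 then bound the regret by $\tilde O(U)$.

The lower bounds follow from Lemmas 4.1(3) and A.3, whose functions are fixed or i.i.d. In each instance either the loss or the constraint is identically zero, so $(u,0)$ is a saddle point of the Lagrangian. ∎

**Proof of Theorem 4.** The pair $(R_\rho,\rho R_\rho)$ satisfies (4). Let $(R',V')=(\tilde O(R_\rho),\tilde O(\rho R_\rho))$ be the resulting guarantee, and set $\zeta=2V'/T$. By hypothesis, $\zeta\le\rho$. Run Algorithm 1 with the constraints $(g_t+\zeta)/2$. The expected violation of the original constraints is at most $2V'-\zeta T=0$. Moving a feasible $u$ a fraction $\zeta/\rho$ of the way toward a minimizer of $\bar g$ makes it feasible for the new constraint. The regret is thus at most $R'+2\zeta T/\rho=\tilde O(R_\rho)$.

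For the lower bound, take an instance with linear losses from Appendix A. It uses at most $d-1$ coordinates, and its functions are defined on the whole space. Form the domain $\frac12(\mathcal X\times[0,1])$ with
$$f_t'(x,z)=f_t(x)+z,\qquad g_t'(x,z)=\tfrac12g_t(2x)-2\rho z .$$
This instance satisfies Assumption 1, and the point $(u/2,1/2)$ shows that it has margin $\rho$.

An algorithm playing $(x_t/2,z_t)$ induces a $(B,m)$-algorithm playing $x_t$ on the original instance. Let $\bar R,\bar V$ be the averages for the induced algorithm. Nonpositive violation forces $\mathbb E\sum_tz_t\ge\bar V/(4\rho)$. Comparing with $(u/2,0)$, we get
$$2R\ge\bar R+\frac{\bar V}{2\rho}.$$
The zero-loss instances of Lemmas 4.1(3) and A.3 give $R=\Omega((\sqrt T+\nu^{1/3})/\rho)$. This suffices unless $\sqrt\rho\,(\nu T)^{1/4}\ge\sqrt T+\nu^{1/3}$. In that case, take
$$K=\Big\lfloor\frac{\sqrt{\nu/T}}{2\rho}\Big\rfloor,\qquad N=\lfloor T/K\rfloor,\qquad\epsilon=\frac{2\rho}{\sqrt N}.$$
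Then $1/(4\rho^2)\le K\le\nu^{1/3}\le T$ and $\epsilon^2N^2K^3\le4\rho^2TK^2\le\nu$, so (1) holds. Lemma 4.1(1) gives
$$2R\ge c\sqrt NK=\Omega\big((\nu T)^{1/4}/\sqrt\rho\big).\qquad∎$$
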